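# Exact Learning Rates for Multi-Task Learning and the Optimality of Local Rademacher Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the Local Rademacher Complexity (LRC) analysis of Multi-Task Learning (MTL). Consider the square loss, $T$ tasks with $n$ samples each, any norm-constrained class of bounded kernel predictors, and any bounds on the kernel eigenvalue tails. Once the worst-case LRC fixed point exceeds a constant multiple of $1/n$, it equals the minimax excess risk up to absolute constants. The proof rests on a Dvoretzky-type inequality for MTL. We then compute the minimax risk, in closed form and without logarithmic factors, for every class defined by upper bounds on the singular values of the task matrix. One parameter-free estimator attains all of these rates. For the trace norm and eigenvalue decay $j^{-\alpha}$, the rate is $T^{-\frac1{1+\alpha}}n^{-\frac{\alpha}{1+\alpha}}+n^{-\frac{\alpha+1}{\alpha+2}}$, whereas the earlier local bound is $n^{-\frac\alpha{1+\alpha}}$. Finally, no convex regularizer that treats tasks and feature directions symmetrically can beat the second term on a rank-one problem, although the rate $1/n$ is attainable there when $T\ge n$.

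**Keywords:** Multi-Task Learning, Minimax Rate, Local Rademacher Complexity.

## 1 Introduction

When each of many related prediction problems comes with little data, it is natural to learn them together. In kernel-based MTL, this is usually done by constraining a joint norm of the $T$ weight vectors, such as a group norm, a Schatten norm or a graph norm. The basic theoretical question is how much such a constraint can gain.

Yousefi et al. [1] approached this question through the LRC of [2]. They bounded the excess risk of Empirical Risk Minimization (ERM) by the fixed point of a multi-task LRC, which they estimated from the tail sums of the tasks' kernel eigenvalues. Their rates follow a "conservation law", in which a better exponent of $n$ is paid for by a worse exponent of $T$.

These risk bounds are one-sided. As [1] points out, even a tight estimate of the LRC need not give a tight estimate of the risk. Moreover, their Schatten-norm bound, with the radius scaled to accommodate $T$ identical tasks, has the same order as the bound for learning each task alone. Three questions therefore remain. Is the local analysis optimal? What are the true rates? Is norm regularization the best way to share information?

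### 1.1 Our Contributions

We answer these questions for the square loss, assuming only bounded data and bounds on the eigenvalue tails.

1. **The local analysis is exact for every norm.** Above the level $C/n$, the worst-case LRC fixed point is the minimax risk up to absolute constants (Theorem 2). The lower bound holds against all estimators, even for well-specified models.

2. **Spectral classes have a closed-form rate.** Let $s_1\ge s_2\ge\cdots$ be the singular values of the task matrix divided by $\sqrt T$, and let $\Lambda(h)$ bound the eigenvalue tail beyond index $h$. Outside trivial regimes, the minimax risk has the order
$$\min_{h\ge1}\Big\{\frac hn+\frac{\Lambda(h)}h\Big(\frac{\|s\|_1^2}{T}+\sum_{i>h}s_i^2\Big)\Big\}.$$
One estimator attains this without knowing $s$ or $\Lambda$ (Theorems 3 and 4). This determines the rates of the Schatten classes and the range of validity of the conservation law.

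3. **Convex regularization saturates.** Under decay $j^{-\alpha}$, there is a rank-one problem on which every symmetric convex regularizer, however tuned, has risk $\gtrsim n^{-(\alpha+1)/(\alpha+2)}$ for arbitrarily large $T$. Our estimator achieves $O(1/n)$ on it once $T\ge n$ (Theorem 7).

### 1.2 Organization

Section 2 states the geometric inequality behind the converse, and Section 3 states the converse. Section 4 treats spectral classes, and Section 5 specializes to polynomial eigenvalue decay. Section 6 discusses the limits of convexity and compares the rates with earlier ones. The proofs are in the appendices.

### 1.3 Previous Related Works

Global Rademacher bounds for MTL appear in [3, 4, 5, 6] and decay no faster than $n^{-1/2}$. The closest work to ours is [1]. Fast rates for low-rank MTL are known in finite dimension under restricted isometry or sub-Gaussian design assumptions [7, 8, 9]. Sharp rates for estimating a shared subspace are given in [10]. In a kernel space, [11] obtains upper bounds for transfer from a shared subspace under richness and regularity conditions.

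For a fixed design, ERM over a convex class need not be minimax [12], and Rademacher complexities can overstate the difficulty of learning [13]. A general lower bound in [14] takes the form of a difference of two offset Rademacher complexities. It concerns estimators with a prescribed range, allows misspecification, and places no spectral restriction on the design. Shattering of linear classes was studied through the local theory of normed spaces in [15].

We borrow several ideas. Theorem 1 adapts Milman's proof of Dvoretzky's theorem [16], and the counting step after it goes back to Elton [17]. Our estimator combines a regularized Forster–Warmuth predictor [18, 19] with progressive mixtures [20]. Priors and exponential weights over shared representations were used in [21, 22]. Theorem 7 is similar in spirit to the lower bounds for convex penalties in sparse regression in [23].

### 1.4 Basic Assumptions & Notation

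We identify an input with its feature vector in a separable, infinite-dimensional Hilbert space $\mathcal H$. Task $t$ supplies $n$ independent copies $(X_t^i,Y_t^i)$ of $(X_t,Y_t)\sim P_t$, where $\|X_t\|\le1$ and $|Y_t|\le1$. Different tasks are sampled independently. The risk of $f=(f_1,\dots,f_T)$ is
$$L(f)=\frac1T\sum_t\mathbb E\big(f_t(X_t)-Y_t\big)^2 .$$
For $W=(w_1,\dots,w_T)\in\mathcal H^T$, we write $L(W)$ for the risk of $f_t=\langle w_t,\cdot\rangle$.

Let $\lambda_t^1\ge\lambda_t^2\ge\cdots$ be the eigenvalues of $J_t=\mathbb E\,X_t\otimes X_t$. Fix non-increasing functions $\Lambda_t:\{0,1,\dots\}\to[0,1]$, and let $\mathcal P$ consist of all $P=(P_1,\dots,P_T)$ with
$$\sum_{j>h}\lambda_t^j\le\Lambda_t(h)\qquad\text{for all }t\text{ and }h\ge0 .$$
The minimax excess risk of $\mathcal W\subset\mathcal H^T$ is
$$\mathcal M(\mathcal W)=\inf_{\hat f}\sup_{P\in\mathcal P}\Big[\mathbb EL(\hat f)-\inf_{W\in\mathcal W}L(W)\Big],$$
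where $\hat f$ may output arbitrary functions. We write $\mathcal M_0(\mathcal W)$ when $P$ is also required to be well specified, that is, $\mathbb E[Y_t\mid X_t]=\langle w_t,X_t\rangle$ for some $W\in\mathcal W$. Clearly $\mathcal M_0\le\mathcal M\le1$.

The worst case thus ranges over all feature distributions with the given tail bounds, which is the information used by the bounds of [1]. We make no optimality claim for an individual fixed design.

The symbols $c,C,\lesssim,\asymp$ involve absolute constants unless stated otherwise. Suprema are assumed measurable.

## 2 Dvoretzky-Type Inequality for Multi-Task Learning

A convex set of radius $\sqrt D$ and Gaussian width $D$ has a Gaussian image of dimension proportional to $D$ that contains a large ball. In MTL, we may only combine samples from the same task, so the Gaussian map must be block diagonal. With suitable block sizes, the image still approximately contains a cube. The proof is in Appendix A.

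**Theorem 1 (Dvoretzky-Type Inequality for MTL).** *There is an absolute constant $\delta\in(0,1/200]$ with the following property. Let $K\subset[-1,1]^{nT}$ be a convex polytope, with elements $v=(v_1,\dots,v_T)$, $v_t\in\mathbb R^n$. Suppose that, for a standard Gaussian vector $g$,*
$$\max_{v\in K}\|v\|_2^2\le D=\mathbb E\max_{v\in K}\langle g,v\rangle .$$
*Let $\nu_t\ge0$ be integers with $\sum_t(1+\nu_t)\le\delta D/2$.*

*Then there are integers $0\le d_t\le n$, with $\bar d:=\sum_td_t\ge\delta D/2$, for which the following holds. For any orthogonal projectors $Q_t$ on $\mathbb R^n$ with $\dim\ker Q_t\le2d_t+\nu_t$, and independent standard Gaussian vectors $g_{tj}\in\mathbb R^n$, the map*
$$\Gamma v=\big(\delta\,d_t^{-1/2}\langle g_{tj},Q_tv_t\rangle\big)_{t\le T,\ j\le d_t}$$
*satisfies*
$$\mathbb E\max_{\varepsilon\in\{\pm1\}^{\bar d}}\ \min_{v\in K}\|\Gamma v-\varepsilon\|_1\le\frac{\bar d}{400}.$$

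## 3 Minimax MTL Risk Bounds based on Local Rademacher Complexities

Call $\mathcal W$ *regular* if it is closed, convex and symmetric, and $\max_t\|w_t\|\le1$ on $\mathcal W$. With independent random signs $\sigma_t^i$, the multi-task LRC of [1] is
$$\mathfrak R_P(\mathcal W,r)=\mathbb E\sup\Big\{\frac1{nT}\sum_{t,i}\sigma_t^i\langle w_t,X_t^i\rangle:\ W\in\mathcal W,\ \frac1T\sum_t\langle w_t,J_tw_t\rangle\le r\Big\}.$$
For a regular class, this function is *sub-root*: it is non-decreasing, and its ratio to $\sqrt r$ is non-increasing. Let $r_P^*$ be its positive fixed point, or $0$ if it vanishes identically. Put $r^*(\mathcal W)=\sup_{P\in\mathcal P}r_P^*$.

**Theorem 2 (Exactness of the local analysis).** *For all $n,T$, all $\Lambda_1,\dots,\Lambda_T$ and every regular class $\mathcal W$,*
$$c\,r^*(\mathcal W)-\frac Cn\ \le\ \mathcal M_0(\mathcal W)\ \le\ \mathcal M(\mathcal W)\ \le\ C\Big(r^*(\mathcal W)+\frac1{nT}\Big).$$
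*The upper bound is achieved by ERM over $\mathcal W$.*

The upper bound follows from [1]. The lower bound is new, and is proved in Appendix B.

**Remark 1.** Theorem 2 turns a risk bound for any algorithm into an LRC bound, and hence into a risk bound for ERM. This is how we obtain sharp results for Schatten balls below.

**Remark 2.** The term $C/n$ cannot be dropped. Take $\Lambda_t(0)=1$ and $\mathcal W=\{\max_t\|w_t\|\le\rho\}$ with $\rho\ll n^{-1/2}$. Then $\mathcal M_0\le\rho^2$, while a constant input gives $r^*\gtrsim\rho/\sqrt n$.

## 4 Excess Risk Bounds for Spectrally Constrained MTL Models

### 4.1 Preliminaries

We first define an estimator with no tuning parameters.

*Shared random features.* Fix an orthonormal basis $(e_l)$ of $\mathcal H$ and independent $N(0,1)$ variables $g_{il}$. Put $g_i(x)=\sum_lg_{il}\langle x,e_l\rangle$, with value $0$ where the series diverges. An *expert* is a tuple $\theta=((g_i)_{i\ge1},h_1,\dots,h_T)$. Under the prior $\pi$, the $h_t$ are independent of each other and of the $g_i$, and $\pi(h_t=h)=2^{-h}$ for $h\ge1$.

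*Prediction of an expert.* Let $m=\lfloor n/2\rfloor$. To predict at $x$ for task $t$, take the first $m$ samples $(x_i,y_i)$ of that task and set $x_{m+1}=x$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Gram matrix $G$ of these $m+1$ inputs. Put $\gamma=h_t^{-1}\sum_{j>h_t}\mu_j$, and let $H$ be the matrix sending $y\in\mathbb R^{m+1}$ to the fitted values of
$$\min_{z\in\mathbb R^{h_t},\,e\in\mathcal H}\ \sum_{i=1}^{m+1}\Big(y_i-\sum_{l\le h_t}z_lg_l(x_i)-\langle e,x_i\rangle\Big)^2+\gamma\|e\|^2. \tag{1}$$
This matrix does not depend on the labels. The prediction $f_{\theta,t}(x)$ is $(1-H_{m+1,m+1})\sum_{i\le m}H_{m+1,i}\,y_i$, clipped to $[-1,1]$.

*Aggregation.* Process the remaining $(n-m)T$ samples in a fixed order. Before each sample, average the experts with weights proportional to $e^{-\ell(\theta)/8}\pi(d\theta)$, where $\ell(\theta)$ is the total square loss on the samples processed so far. Let $\hat f_t$ be the mean of the $n-m$ predictors formed before the samples of task $t$.

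### 4.2 General Bound on the Excess Risk

**Theorem 3 (Oracle inequality).** *Let $P\in\mathcal P$ and $W\in\mathcal H^T$. Let $u_1,\dots,u_k$ be orthonormal, $k\ge0$, and let $\Pi$ project onto their span. For all integers $h_t\ge\max(k,1)$,*
$$\mathbb EL(\hat f)-L(W)\le\frac1T\sum_t\Big[\frac{24h_t}n+\frac{\Lambda_t(h_t)}{h_t}\|w_t-\Pi w_t\|^2\Big]+\frac8{\sqrt{nT}}\sum_{i\le k}\Big(\frac1T\sum_t\Lambda_t(h_t)\langle w_t,u_i\rangle^2\Big)^{1/2}.$$

The choice $k=0$ recovers the rate of learning each task separately with its best regularization level.

### 4.3 The Minimax Rate

Let $s(W)=(s_1\ge\dots\ge s_T)$ be the singular values of $T^{-1/2}W:\mathbb R^T\to\mathcal H$. Call $\mathcal W$ *spectral* if $W\in\mathcal W$ and $s(W')\le s(W)$ coordinatewise imply $W'\in\mathcal W$. This covers all unitarily invariant norm balls, Schatten quasi-norm balls and rank constraints.

From now on, $\Lambda_t=\Lambda$ for all $t$. The tasks may still have different input distributions. Define
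$$\rho_h^2(s)=\frac{\|s\|_1^2}T+\sum_{i>h}s_i^2,\qquad\Psi(s)=\min_{h\ge1}\Big\{\frac hn+\frac{\Lambda(h)}h\rho_h^2(s)\Big\}.$$

**Theorem 4 (Exact rate of a spectral class).** *For every $P\in\mathcal P$ and every $W$,*
$$\mathbb EL(\hat f)-L(W)\le28\,\Psi(s(W)).$$
*Let $\mathcal W$ be spectral, and put $v=\Lambda(0)\sup_{W\in\mathcal W}\|s(W)\|_2^2$. If $v\ge1/n$, then*
$$\mathcal M_0(\mathcal W)\asymp\mathcal M(\mathcal W)\asymp\min\Big\{1,\ \sup_{W\in\mathcal W}\Psi(s(W))\Big\}.$$
*If $v<1/n$, then $\mathcal M_0(\mathcal W)\asymp v$.*

Theorems 3 and 4 are proved in Appendix C.

**Remark 3.** Separate learning corresponds to replacing $\rho_h^2$ by the average squared norm $\|s\|_2^2$. The whole benefit of MTL is therefore a reduction of this squared radius. The term $\|s\|_1^2/T$ is the cost of learning shared features. The term $\sum_{i>h}s_i^2$ is what $h$ shared features leave unexplained, and more tasks do not reduce it.

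## 5 Excess Risk Rates for Norm Regularized MTL Models

In this section, $\Lambda(h)=(h+1)^{1-\alpha}$ with $\alpha>1$. The assumption $\lambda_t^j\le j^{-\alpha}$, used in [1], implies this tail bound up to the factor $\alpha/(\alpha-1)$. The distributions in our lower bounds satisfy $\lambda_t^j\le j^{-\alpha}$, so both assumptions give the same rates. The proofs are in Appendix D.

**Corollary 5 (Schatten classes).** *Let $0<q\le2$ and $n^{-1/2}\le R\le1$. Put $b=2/q-1$, $a=\min(1,b)$ and*
$$\mathcal W_q=\big\{W:\ \|W\|_{S_q}\le R\sqrt T,\ \max_t\|w_t\|\le1\big\}.$$
*Then*
$$\mathcal M_0(\mathcal W_q)\asymp\mathcal M(\mathcal W_q)\asymp\frac1n\bigg[\Big(\frac{nR^2}{T^{a}}\Big)^{\frac1{1+\alpha}}+(nR^2)^{\frac1{1+\alpha+b}}\bigg]. \tag{2}$$
*For $1\le q\le2$, the fixed point $r^*(\mathcal W_q)$ is at most a constant multiple of (2), and ERM attains this rate.*

*If all tasks are required to have the same input distribution, then (2) holds with $a=\min(\alpha,b)$ and constants depending on $\alpha$.*

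**Corollary 6 (Low rank).** *For $1\le k\le T$, the class of $W$ with rank at most $k$ and $\max_t\|w_t\|\le1$ satisfies*
$$\mathcal M_0\asymp\mathcal M\asymp\min\Big\{\frac kn,\ n^{-\frac\alpha{1+\alpha}}\Big\}+\Big(\frac kT\Big)^{\frac1{1+\alpha}}n^{-\frac\alpha{1+\alpha}}.$$

**Remark 4 (Other regularizers).** Whenever $n^{-1/2}\le\rho\le1$, we have $\mathcal M_0\gtrsim\rho^{2/(1+\alpha)}n^{-\alpha/(1+\alpha)}$ in the following cases.

- For the balls $\|W\|_{2,q}\le R$ and $\|W\|_{S_q}\le R$, take $\rho=RT^{-1/q}$.
- For the graph ball $\sum_{s,t}A_{st}\langle w_s,w_t\rangle\le R^2$, with $A\succ0$ and $(A^{-1})_{tt}=\tau$ for all $t$, take $\rho=R\sqrt{\tau/T}$.

Thus the group-norm rates of [1], and their graph rates in this case, are optimal in $n$ and $T$ up to their factors of $q^*=q/(q-1)$. The first case also shows that the factor $T^{-1/(1+\alpha)}$, stated for Schatten norms with $q>2$ in the arXiv version of [1], cannot hold.

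## 6 Discussion

### 6.1 Convex vs. Non-Convex Regularization

By Theorem 2, ERM is optimal over a whole norm ball. A regularizer, however, is often used because the tasks are believed to be much simpler than a typical member of its ball. We now show that convexity limits this use.

Call $\Omega:\mathcal H^T\to(-\infty,\infty]$ *symmetric* if it is unchanged by permuting the tasks and by applying one orthogonal map of $\mathcal H$ to all $w_t$. Group norms, Schatten norms, mean regularization, their sums and the indicators of their balls are all symmetric.

**Theorem 7 (Saturation of convex regularizers).** *Let $T$ be even, and let the integer $d\ge1$ satisfy $d^3\le n\Lambda(d)$. There is a well-specified $P\in\mathcal P$, with identical input distributions and $w_t^*=(-1)^te_0$ for a unit vector $e_0$, for which the following holds with probability at least $1/32$.*

*Simultaneously for all proper, convex, symmetric $\Omega$, every minimizer $\hat W$ of the empirical square loss plus $\Omega$ satisfies*
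$$L(\hat W)-L(W^*)\ge2^{-17}\,\frac dn .$$

The proof is in Appendix E. Since the bound is simultaneous, it covers data-dependent choices of $\Omega$ and of its multiplier.

Under polynomial decay and $n\ge2^{\alpha+2}$, we may take $d=\lfloor n^{1/(\alpha+2)}\rfloor-1$. The lower bound then has order $n^{-(\alpha+1)/(\alpha+2)}$ for every even $T$. By Corollary 5, the trace norm matches it once $T\ge n^{1/(\alpha+2)}$. By Theorem 4, $\hat f$ achieves $O(1/n)$ on the same problem once $T\ge n$. We do not claim that $\hat f$ can be computed in polynomial time.

### 6.2 Comparisons to Related Works

Consider the trace-norm class with $R=1$. This is the scaling of [5], under which $T$ identical unit-norm tasks are admissible.

| Analysis | Excess risk |
|---|---|
| Global [5] | $n^{-1/2}+\sqrt{\log(nT)/(nT)}$ |
| Local [1] | $n^{-\alpha/(1+\alpha)}$ |
| Minimax rate (Corollary 5) | $T^{-1/(1+\alpha)}n^{-\alpha/(1+\alpha)}+n^{-(\alpha+1)/(\alpha+2)}$ |

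More generally, the Schatten-norm bounds of [1] are polynomially loose for every $1\le q<2$.

The conservation law can now be stated exactly. In the table's scaling, the exponents of $n$ and $T$ sum to $-1$ for $T\lesssim n^{1/(\alpha+2)}$, and further tasks bring no gain. For rank-one classes, the law persists until $T\asymp n$.

For strongly related tasks, the law is a consequence of differing input distributions. If the distributions coincide and $q\le2/(1+\alpha)$, the first term of (2) improves to the fully pooled rate $(nT)^{-\alpha/(1+\alpha)}$. The same estimator $\hat f$ achieves both rates.

# Appendices

## A Proof of the result in Section 2

Let $v(g)$ be a measurable maximizer of $\langle g,v\rangle$ over $K$, and put $z_t=\mathbb E\langle g_t,v_t(g)\rangle$. Then $\sum_tz_t=D$ and $z_t\le\mathbb E\|g_t\|_1\le n$.

Also $z_t\ge0$. Indeed, if $g^{(t)}$ is $g$ with block $t$ set to zero, then
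$$\langle g_t,v_t(g)\rangle\ge\max_K\langle g,v\rangle-\max_K\langle g^{(t)},v\rangle,$$
and the right side has non-negative mean by Jensen's inequality.

Take $d_t=\lfloor\delta z_t\rfloor$, where $1/\delta$ is a large integer. Then $\delta D/2\le\bar d\le\delta D$ and $\sum_t\dim\ker Q_t\le3\delta D$.

**Step 1. A fixed direction.** For $y\in[-1,1]^{\bar d}$, let $\Phi(y)=\delta^{-1}\max_K\langle y,\Gamma v\rangle$. This function is sublinear in $y$. It has the law of $\max_K\sum_ta_t\langle Q_tg_t,v_t\rangle$, where $a_t=\|y_t\|_2/\sqrt{d_t}\in[0,1]$, and $a_t=0$ if $d_t=0$.

We have $a_tz_t\ge\|y_t\|_1/\delta$. Evaluating the maximum at $v(g)$ and using Cauchy–Schwarz gives
$$\mathbb E\Phi(y)\ge\sum_ta_tz_t-\sqrt D\Big(\sum_t\dim\ker Q_t\Big)^{1/2}\ge\frac{\|y\|_1}\delta-D\sqrt{3\delta}. \tag{3}$$
The same representation is $\sqrt D$-Lipschitz in $g$. By Gaussian concentration, $\Phi(y)-\mathbb E\Phi(y)$ is sub-Gaussian with variance proxy $D$.

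**Step 2. An upper bound on the cube.** At a vertex, each $a_t$ is $0$ or $1$, so $(a_tQ_tg_t)_t$ is an orthogonal projection of $g$. Jensen's inequality gives $\mathbb E\Phi(y)\le D$ there. Since $\Phi$ is convex,
$$\mathbb E\max_{\|y\|_\infty\le1}\Phi(y)\le D+\sqrt{2D\bar d\log2}\le2D. \tag{4}$$

**Step 3. A uniform lower bound.** Take a grid of $\delta^{-\bar d}$ points that is a $\delta$-net of the cube in $\ell_\infty$. On this grid, the expected maximum of $\mathbb E\Phi-\Phi$ is at most $D\sqrt{2\delta\log(1/\delta)}$.

If $y'$ is a grid point nearest to $y$, then $\|y\|_1\le\|y'\|_1+\delta\bar d$ and $\Phi(y)\ge\Phi(y')-\delta\max_{\|u\|_\infty\le1}\Phi(u)$. Hence (3) and (4) give
$$\mathbb E\max_{\|y\|_\infty\le1}\big(\|y\|_1-\delta\Phi(y)\big)\le\delta D\Big(3\delta+\sqrt{3\delta}+\sqrt{2\delta\log(1/\delta)}\Big).$$
Because $\delta D\le2\bar d$, this is at most $\bar d/400$ for a small absolute $\delta$. Finally, the minimax theorem gives, for every $\varepsilon$,
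$$\min_K\|\varepsilon-\Gamma v\|_1=\max_{\|y\|_\infty\le1}\big(\langle y,\varepsilon\rangle-\delta\Phi(y)\big)\le\max_{\|y\|_\infty\le1}\big(\|y\|_1-\delta\Phi(y)\big).\qquad∎$$

## B Proof of the result in Section 3

**Lemma B.1.** *Let $0\le d_t\le n$ be integers, and let $I$ be a non-empty set of pairs $(t,j)$ with $1\le j\le d_t$. For $(t,j)\in I$, let $\|x_{tj}\|^2\le\Lambda_t(d_t-1)$. Let $0<\kappa\le1/12$. Suppose that, for at least $2^{0.9|I|}$ patterns $\varepsilon\in\{\pm1\}^I$, some $W^\varepsilon\in\mathcal W$ satisfies*
$$\kappa\sqrt{d_t/n}\le\varepsilon_{tj}\langle w_t^\varepsilon,x_{tj}\rangle\le3\kappa\sqrt{d_t/n}\qquad\text{for all }(t,j)\in I.$$
*Then $\mathcal M_0(\mathcal W)\ge\kappa^2|I|/(5nT)$.*

*Proof.* Let $X_t$ put mass $1/d_t$ on each $x_{tj}$ and its remaining mass at $0$. Then $J_t$ has rank at most $d_t$. If $d_t\ge1$, it has trace at most $\Lambda_t(d_t-1)$. So all tail constraints hold.

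Draw $\varepsilon$ uniformly from the given patterns, and let $Y_t\in\{\pm1\}$ have conditional mean $\langle w_t^\varepsilon,X_t\rangle$. A sign with mean $u$ has Kullback–Leibler divergence at most $u^2$ from a fair sign. The mutual information between $\varepsilon$ and the sample is therefore at most $9\kappa^2|I|$ nats, which is less than $0.1|I|$ bits.

The conditional entropy of $\varepsilon$ given the sample is thus at least $0.8|I|$ bits. Estimate $\varepsilon_{tj}$ by the sign of $\hat f_t(x_{tj})$, for an arbitrary estimator $\hat f$, and let $p$ be the average error probability. By coordinatewise Fano and concavity, the binary entropy of $p$ is at least $0.8$. Hence $p\ge1/5$. Each error contributes at least $\kappa^2/(nT)$ to the excess risk. ∎

**Lemma B.2.** *Let $P\in\mathcal P$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the $n\times n$ Gram matrix of task $t$. There is a random integer $\nu_t\ge0$, with $\mathbb E\nu_t\le49$, such that*
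$$\sum_{j>2d+\nu_t}\mu_j\le2n\Lambda_t(d)\qquad\text{for all }d\ge0 .$$

*Proof.* We first show that, for integers $d,l\ge0$,
$$\mathbb P\Big(\sum_{j>d+l}\mu_j>2n\Lambda_t(d)\Big)\le e^{-l/6}. \tag{5}$$
We may assume $l\ge1$ and $\Lambda_t(d)>0$. Let $\xi_i$ be the squared distance from $X_t^i$ to the span of the $d$ leading eigenvectors of $J_t$, divided by $n\Lambda_t(d)$. Then $\sum_i\mathbb E\xi_i\le1$.

By Chernoff's inequality, $\sum_i\min(\xi_i,2/l)\le2$ outside an event of probability $e^{-l/6}$. In that case, at most $l$ of the $\xi_i$ exceed $2/l$, and the others sum to at most $2$. Adjoining the exceptional inputs gives a subspace of dimension at most $d+l$ whose total squared distance to the sample is at most $2n\Lambda_t(d)$. This proves (5).

Let $\nu_t$ be the least admissible integer. By (5), $\mathbb P(\nu_t>u)\le\sum_{d\ge0}e^{-(d+u)/6}$ for integers $u\ge0$. Hence $\mathbb E\nu_t\le(1-e^{-1/6})^{-2}<49$. ∎

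### Proof of Theorem 2

**Step 1. The upper bound.** Let $W^*$ minimize $L$ over $\mathcal W$. The square loss is $4$-Lipschitz on our range. Convexity gives
$$\|W-W^*\|_P^2:=\frac1T\sum_t\langle w_t-w_t^*,J_t(w_t-w_t^*)\rangle\le L(W)-L(W^*).$$
In this setting, the distribution-dependent excess risk theorem of [1, Section 3] reads as follows. Suppose a sub-root function $\psi(r)$ dominates $64$ times the Rademacher complexity of $\{W\in\mathcal W:16\|W-W^*\|_P^2\le r\}$, and let $r_\psi$ be its fixed point. Then ERM has excess risk at most $C(r_\psi+x/(nT))$ with probability at least $1-e^{-x}$.

Since $(W-W^*)/2\in\mathcal W$, we may take $\psi(r)=128\,\mathfrak R_P(\mathcal W,r/64)$. The sub-root property gives $r_\psi\le256r_P^*$. Integrating over $x$ proves the upper bound.

**Step 2. Selecting a sample.** Let $N=nT$, and fix $P\in\mathcal P$ with $r:=r_P^*\ge8000/(\delta n)$. It suffices to prove $\mathcal M_0\ge cr$.

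Let $\mathbf X_t:\mathcal H\to\mathbb R^n$ be evaluation on the inputs of task $t$. Define
$$K_0=\{(\mathbf X_tw_t)_t:\ W\in\mathcal W,\ \|W\|_P^2\le r\}\subset[-1,1]^N .$$
Let $S$ be its squared Euclidean radius and $\omega$ its Gaussian width. Symmetrization and contraction give $\mathbb ES\le N(r+4\mathfrak R_P(\mathcal W,r))=5Nr$. The comparison of Gaussian and Rademacher averages gives $\mathbb E\omega\ge\sqrt{2/\pi}\,Nr$.

With $\nu_t$ from Lemma B.2, put $A=(2/\delta)\sum_t(1+\nu_t)$. Then $\mathbb EA\le100T/\delta\le Nr/80$, so
$$\mathbb E\big[\omega-S/20-Nr/4-20A\big]>0 .$$
Fix a sample for which the bracket is positive. Then
$$D:=\max\{S/400,\ Nr/80,\ A\}<\omega/20 .$$
The convex set $K_0/20$ contains $0$, has squared radius at most $D$, and has width greater than $D$. It therefore contains a polytope $K$ of width exactly $D$. Apply Theorem 1 to $K$ and $(\nu_t)$.

**Step 3. Compressing the sample.** Let $Q_t$ project away from the $\min(n,2d_t+\nu_t)$ leading eigenvectors of $\mathbf X_t\mathbf X_t^*$. Define new inputs
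$$x_{tj}=\sqrt{\delta/(2n)}\ \mathbf X_t^*Q_tg_{tj},\qquad j\le d_t .$$
Lemma B.2 gives $\mathbb E\|x_{tj}\|^2\le\delta\Lambda_t(d_t)$. Call $(t,j)$ *long* if $\|x_{tj}\|^2>\Lambda_t(d_t)$. The expected number of long indices is at most $\delta\bar d\le\bar d/200$. For $v=(\mathbf X_tw_t)_t$, we have
$$\langle w_t,x_{tj}\rangle=\sqrt{d_t/n}\ \frac{(\Gamma v)_{tj}}{\sqrt{2\delta}}. \tag{6}$$
By Theorem 1, we can fix the $g_{tj}$ so that
$$\#\{\text{long indices}\}+2\max_\varepsilon\min_{v\in K}\|\Gamma v-\varepsilon\|_1\le\bar d/100 .$$

**Step 4. Counting sign patterns.** For each $\varepsilon$, choose a minimizer $v^\varepsilon\in K$ and a corresponding $W^\varepsilon\in\mathcal W$. Let $B_\varepsilon$ consist of the long indices and those where $|(\Gamma v^\varepsilon-\varepsilon)_{tj}|>1/2$. Then $|B_\varepsilon|\le\bar d/100$.

There are at most $2^{0.09\bar d}$ index sets of size at most $\bar d/100$. So at least $2^{0.91\bar d}$ patterns share one set $B$. Their restrictions to $I=B^c$ take at least $2^{0.9\bar d}$ distinct values.

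Multiply the corresponding $W^\varepsilon$ by $\sqrt{2\delta}/6\le1$. They remain in $\mathcal W$, and by (6) they satisfy Lemma B.1 with $\kappa=1/12$. Since $|I|\ge0.99\bar d$ and $\bar d\ge\delta Nr/160$, we obtain $\mathcal M_0\ge cr$. ∎

## C Proofs of the results in Section 4

### Proof of Theorem 3

**Step 1. One expert.** Fix $\theta$ and $t$, and write $h=h_t$. Let $P_F$ project onto the range of the feature matrix $F=(g_l(x_i))_{i,l}$, and put $G'=(I-P_F)G(I-P_F)$. With $^+$ denoting the pseudo-inverse,
$$H=P_F+G'(G'+\gamma I)^+ .$$
Thus $0\preceq H\preceq I$. The definition of $\gamma$ gives
$$\sum_{j:\,\mu_j>0}\frac{\mu_j}{\mu_j+\gamma}\le2h. \tag{7}$$
The eigenvalues of $G'$ are at most those of $G$, so $\operatorname{tr}H\le3h$.

Put $c_i=1-H_{ii}$ and $\zeta=y-Hy$. The unclipped error in predicting label $i$ from the other labels is
$$y_i-c_i\sum_{j\ne i}H_{ij}y_j=c_i\zeta_i+(1-c_i^2)y_i .$$
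By Cauchy–Schwarz, its square is at most $\zeta_i^2+(1-c_i^2)y_i^2\le\zeta_i^2+2H_{ii}$. Clipping can only reduce the error.

The construction is equivariant under permutations of the $m+1$ points. Let $V$ be the minimum in (1), so that $\|\zeta\|^2\le V$. Exchangeability gives
$$\mathbb E\big(f_{\theta,t}(X_t)-Y_t\big)^2\le\frac{\mathbb EV+6h}{m+1}. \tag{8}$$

**Step 2. Shifting the random features.** Let $\beta_1,\dots,\beta_k>0$. Let $\mathsf Q$ be the law of the expert with the prescribed $h_t$ and with
$$g_i=g_i^0+\beta_i\langle u_i,\cdot\rangle\quad(i\le k),\qquad g_i=g_i^0\quad(i>k),$$
where the $g_i^0$ follow the prior. The Cameron–Martin formula gives
$$\mathrm{KL}(\mathsf Q\|\pi)=\tfrac12\sum_i\beta_i^2+\log2\sum_th_t .$$

Condition on the $m+1$ samples, and let $\mathbf X$ be their evaluation operator. In (1), choose $z_i=\langle w_t,u_i\rangle/\beta_i$ for $i\le k$, and $z_i=0$ otherwise. Then $Fz=\mathbf X\Pi w_t+\xi$, where $\xi\sim N(0,\|z\|^2G)$ under $\mathsf Q$.

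Choose $e=w_t-\Pi w_t-e'$, where $e'=\mathbf X^*(G+\gamma I)^+\xi$. The vector $e'$ lets each task correct the noise in the shared features. Both $\xi$ and $e'$ are centered, so the cross terms vanish in expectation. Moreover, by (7),
$$\mathbb E_{\mathsf Q}\big[\|\xi-\mathbf Xe'\|^2+\gamma\|e'\|^2\big]=\gamma\|z\|^2\sum_{j:\,\mu_j>0}\frac{\mu_j}{\mu_j+\gamma}\le2h\gamma\|z\|^2 .$$
Therefore
$$\mathbb E_{\mathsf Q}V\le\|y-\mathbf Xw_t\|^2+\gamma\|w_t-\Pi w_t\|^2+2h\gamma\|z\|^2. \tag{9}$$
The quantity $h\gamma$ is at most the total squared distance from the inputs to the span of the $h$ leading eigenvectors of $J_t$. Hence $\mathbb E\gamma\le(m+1)\Lambda_t(h)/h$.

**Step 3. Aggregation.** For $|y|\le1$, the function $u\mapsto e^{-(u-y)^2/8}$ is concave on $[-1,1]$. By telescoping, the cumulative loss of the mixtures is at most
$$-8\log\int e^{-\ell(\theta)/8}\,d\pi\le\int\ell(\theta)\,d\mathsf Q+8\,\mathrm{KL}(\mathsf Q\|\pi),$$
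where $\ell$ is now the final cumulative loss. Each mixture is independent of the sample on which it is evaluated. Taking expectations, and using convexity and $n-m\ge n/2$, gives
$$\mathbb EL(\hat f)\le\int\mathbb EL(f_\theta)\,d\mathsf Q+\frac{16\,\mathrm{KL}(\mathsf Q\|\pi)}{nT}. \tag{10}$$

Combine (8)–(10), using $m+1\ge n/2$ and $12+16\log2<24$. This yields the first sum in the theorem, plus
$$\sum_{i\le k}\Big(\frac{2A_i}{\beta_i^2}+\frac{8\beta_i^2}{nT}\Big),\qquad A_i=\frac1T\sum_t\Lambda_t(h_t)\langle w_t,u_i\rangle^2 .$$
The infimum over the $\beta_i$ is $8\sum_i\sqrt{A_i/(nT)}$. ∎

### Proof of Theorem 4

**Step 1. The upper bound.** In Theorem 3, take $h_t=h$ and the $k=\min(h,T)$ leading left singular vectors of $W$. The bound becomes
$$\frac{24h}n+\frac{\Lambda(h)}h\sum_{i>h}s_i^2+8\|s\|_1\sqrt{\frac{\Lambda(h)}{nT}}\ \le\ \frac{28h}n+\frac{4\Lambda(h)}h\rho_h^2(s).$$

**Step 2. Cubes.** Say that $\mathcal W$ *contains a $(d,\rho)$-cube* if each task $t$ has orthonormal vectors $e_{t1},\dots,e_{td}$ with the following property. For at least $2^{0.9dT}$ sign patterns $\varepsilon$, some $W\in\mathcal W$ satisfies $\langle w_t,e_{tj}\rangle=\varepsilon_{tj}\rho/\sqrt d$ for all $t,j$. For $d\le n$, this implies
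$$\mathcal M_0(\mathcal W)\gtrsim\min\Big\{\frac dn,\ \frac{\Lambda(d-1)\rho^2}d\Big\}. \tag{11}$$
Indeed, apply Lemma B.1 with $\kappa^2=\min\{1/144,\ n\Lambda(d-1)\rho^2/d^2\}$ and $x_{tj}=\kappa d\,e_{tj}/(\rho\sqrt n)$.

Fix the non-zero spectrum $s$ of a member of $\mathcal W$. In both constructions below, we write $v_t=\rho\,d^{-1/2}\sum_j\varepsilon_{tj}e_{tj}$.

**Step 3. A cube with $\rho^2=\|s\|_1^2/(4T)$.** We have $\sum_{i\le T}\lfloor\sqrt Ts_i/\rho\rfloor\ge2T-T=T$. So the tasks can be partitioned into groups of sizes $T_i\le\sqrt Ts_i/\rho$.

Choose all $dT$ vectors $e_{tj}$ orthonormal. Give every task in group $i$ the same weight vector, namely the sum of the $v_t$ over that group. This realizes every pattern.

The groups form orthogonal rank-one blocks, with singular values $\rho T_i\le\sqrt Ts_i$. Thus $s(W)\le s$. For later use, a task in group $i$ has
$$\|w_t\|^2=\rho^2T_i\le s_i\|s\|_1/2. \tag{12}$$

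**Step 4. A cube with $\rho^2=\sum_{i\ge d}s_i^2/(2C_0)$.** Here $C_0$ is an absolute constant such that a $d\times l$ matrix of independent signs has squared operator norm at most $C_0\max(d,l)$ with probability at least $0.95$ [24, Theorem 4.4.5].

Assume $\rho>0$. For $1\le i\le B:=\lfloor T/d\rfloor$, put $p_i=\lfloor Ts_{id}^2/(C_0\rho^2)\rfloor$. Since $d\sum_{i\le B}s_{id}^2\ge\sum_{i\ge d}s_i^2$, we have $\sum_idp_i\ge2T-dB\ge T$. Partition the tasks into groups of sizes at most $dp_i$.

Use the same vectors $e_{t1},\dots,e_{td}$ within a group, and orthogonal subspaces for different groups. Put $w_t=v_t$. For a fraction at least $0.95^B\ge2^{-0.1dT}$ of the patterns, every block $i$ has squared operator norm at most $C_0\rho^2p_i\le Ts_{id}^2$. Block $i$ has rank at most $d$, so its singular values can be assigned to positions $(i-1)d+1,\dots,id$. Thus $s(W)\le s$.

**Step 5. Matching the bounds.** Put $b_h=\Lambda(h)\rho_h^2(s)/(h+1)$. Steps 2–4 show that
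$$\mathcal M_0\gtrsim\min\{(h+1)/n,\ b_h\}\qquad\text{for }0\le h<n .$$
Let $h_*$ be the least $h\ge0$ with $b_h\le(h+1)/n$.

- If $h_*\ge n$, take $h=n-1$ to get $\mathcal M_0\gtrsim1$.
- If $h_*=0$, then $\mathcal M_0\gtrsim b_0\ge\Lambda(0)\|s\|_2^2$.
- Otherwise, take $h=h_*-1$ and $h=h_*$ to get $\mathcal M_0\gtrsim h_*/n+2b_{h_*}\ge\Psi(s)$.

Hence $\mathcal M_0\gtrsim\min\{1,\Lambda(0)\|s\|_2^2,\Psi(s)\}$ for every spectrum in the class. Also,
$$1/n\le\Psi(s)\le1/n+2\Lambda(0)\|s\|_2^2 .$$
If $v\ge1/n$, these facts give first $\mathcal M_0\gtrsim1/n$, and then $\mathcal M_0\gtrsim\min\{1,\Psi(s)\}$ for every spectrum in the class. If $v<1/n$, they give $\mathcal M_0\gtrsim v$, which the zero predictor matches. ∎

## D Proofs of the results in Section 5

Here (11) reads $\mathcal M_0\gtrsim\min\{d/n,\rho^2d^{-\alpha}\}$. The corresponding designs have $d$ non-zero eigenvalues, each at most $d^{-\alpha}$.

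### Proof of Corollary 5

**Arbitrary input distributions.** If $\|s\|_q\le R$, then $\|s\|_1^2/T\le R^2T^{-a}$ and $\sum_{i>h}s_i^2\le R^2h^{-b}$. Let $h_0\in[1,n]$ be the larger of the two terms in the bracket of (2). Theorem 4 with $h=\lceil h_0\rceil$ gives $\mathcal M\lesssim h_0/n$.

For the lower bound, take $e_{tj}=e_j$ and $w_t=v_t$. Then $W$ has rank at most $\min(d,T)$, and $\|s(W)\|_2=\|w_t\|=\rho$. By Hölder's inequality, $\mathcal W_q$ contains a $(d,\rho)$-cube with
$$\rho^2=R^2\min(d,T)^{-b}. \tag{13}$$
Step 3 of the preceding proof, with $s=(R,0,\dots,0)$, gives another cube with $\rho^2=R^2/(4T)$. It lies in $\mathcal W_q$ by (12). Using the larger cube with $d=\lfloor h_0\rfloor$ gives $\mathcal M_0\gtrsim h_0/n$.

For $q\ge1$ the class is regular, so Theorem 2 gives the claims about $r^*$ and ERM.

**Identical input distributions: lower bound.** The cube (13) uses identical input distributions, and gives (2) with $b$ in place of $a$.

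Next, let all tasks have the same law. Averaging the $T$ predictors does not increase the risk, so this is one task with $nT$ samples and radius $R$. By (11), its minimax risk is at least $cR^{2/(1+\alpha)}(nT)^{-\alpha/(1+\alpha)}$. This is the first term of (2) with $\alpha$ in place of $a$.

**Identical input distributions: upper bound.** Let $(\lambda_j,\varphi_j)$ be the common eigenpairs. The tail bound implies $\lambda_j\le(j/2)^{-\alpha}$.

Repeat the proof of Theorem 3 with $h_t=h$ and the $k=\min(h,T)$ leading left singular vectors. Take $\beta_i^2=p_i$ for integers $p_i\ge1$. In $\mathsf Q$, also reduce the variance of $g_i^0(\varphi_j)$ to $(j/p_i)^\alpha$ for $j\le p_i$. Feature $i$ then contributes at most
$$\frac{p_i}2+\frac\alpha2\sum_{j\le p_i}\log\frac{p_i}j\le\frac{(1+\alpha)p_i}2$$
to the divergence. Its noise satisfies $\mathbb E\,g_i^0(X_t)^2\le(2^\alpha+1)p_i^{1-\alpha}$.

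Choosing $e'=0$ now bounds the excess risk, up to a constant depending on $\alpha$, by
$$\frac hn+R^2h^{-\alpha-b}+\sum_{i\le k}\Big(\frac{p_i}{nT}+s_i^2p_i^{-\alpha}\Big).$$
Take $p_i=1+\lfloor(nTs_i^2)^{1/(1+\alpha)}\rfloor$. The last sum is at most
$$\frac{h}{nT}+2(nT)^{-\frac{\alpha}{1+\alpha}}\sum_is_i^{\frac2{1+\alpha}}\le\frac h{nT}+\frac2n\Big(\frac{nR^2}{T^{\min(\alpha,b)}}\Big)^{\frac1{1+\alpha}},$$
by the comparison of the $\ell_{2/(1+\alpha)}$ and $\ell_q$ quasi-norms on $\mathbb R^T$. Optimizing $h$ completes the proof. ∎

### Proof of Corollary 6

We have $\rho_h^2\le2$ for all $h$, and $\rho_h^2\le k/T$ for $h\ge k$. Theorem 4 gives the upper bound.

For the first term of the lower bound, use $e_{tj}=e_j$, $w_t=v_t$, $\rho=1$ and $d=\lfloor\min(k,n^{1/(1+\alpha)})\rfloor$. The second term matters only when $nk\ge T$. For it, use Step 3 of the proof of Theorem 4 with $s_1=\dots=s_k=k^{-1/2}$, the remaining $s_i$ zero, and $d=\lfloor(nk/T)^{1/(1+\alpha)}\rfloor$. The column constraint holds by (12). ∎

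### Proof of Remark 4

Choose all $e_{tj}$ orthonormal. For the norm balls, put $w_t=v_t$. For the graph ball, put $w_s=\tau^{-1}\sum_t(A^{-1})_{st}v_t$. Then $\langle w_t,e_{tj}\rangle=\langle v_t,e_{tj}\rangle$ and $\sum_{s,t}A_{st}\langle w_s,w_t\rangle=T\rho^2/\tau=R^2$. Apply (11) with $d=\lfloor(n\rho^2)^{1/(1+\alpha)}\rfloor$. ∎

## E Proof of the result in Section 6

Let $e_0,\dots,e_d$ be orthonormal, and put $a_0^2=d/(8n)$ and $a_1^2=d^3/n$. Each task has the following law.

- With probability $1/2$, the input is $a_0e_0$ and the label is $(-1)^ta_0$.
- For each $1\le j\le d$, with probability $1/(2d)$, the input is $a_1e_j$ and the label is a fair sign.

The covariance has rank $d+1$ and trace at most $d^3/n\le\Lambda(d)$, so $P\in\mathcal P$. Note that $d\le n$.

**Step 1. An event that does not depend on $\Omega$.** For $j\ge1$, let $N_{tj}$ count the samples of task $t$ at $a_1e_j$, and let $S_{tj}$ be the sum of their labels. Put $\vartheta=\frac12\sqrt{d/n}$ and
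$$U=\sum_{l\le T/2}\sum_{j\le d}|S_{2l,j}-S_{2l-1,j}|,\qquad V^2=\sum_{t,j}\big(|S_{tj}|+\vartheta N_{tj}\big)^2 .$$
Each difference in $U$ has second moment $n/d$ and fourth moment at most $4(n/d)^2$. By Hölder's inequality, its absolute mean is at least $\frac12\sqrt{n/d}$. Hence $\mathbb EU\ge\frac{dT}4\sqrt{n/d}$, while $\mathbb EU^2\le(dT/2)^2n/d$.

The Paley–Zygmund inequality gives $\mathbb P(\vartheta U\ge dT/16)\ge1/16$. Also $\mathbb ES_{tj}^2=n/(2d)$ and $\mathbb EN_{tj}^2\le(n/2d)^2+n/(2d)$, so $\mathbb EV^2\le2nT$. By Markov's inequality, with probability at least $1/32$,
$$\vartheta U\ge dT/16\qquad\text{and}\qquad V^2\le64nT. \tag{14}$$

Assume (14), and fix any $\Omega$ and minimizer $\hat W$. Let $\mathcal E$ be its excess risk, and put $\bar c=T^{-1}\sum_t(-1)^t\langle\hat w_t,e_0\rangle$. If $\bar c<1/2$, Jensen's inequality gives $\mathcal E\ge a_0^2/8$, which suffices. So assume $\bar c\ge1/2$.

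**Step 2. Fitting the noise costs no more than fitting the signal.** By convexity and symmetry, averaging over symmetries does not increase $\Omega$. Apply three averages to $\hat W$ in turn:

1. Average with its image under the reflection $2e_0\otimes e_0-I$.
2. Average over the permutations of the tasks that preserve parity.
3. Average with its image under $-I$ combined with the swaps $2l-1\leftrightarrow2l$.

The result is $\bar c\,W^*$. Since $\Omega$ is even and convex, $\Omega(W^*/2)\le\Omega(\hat W)$.

Choose signs $\eta_{2l,j}=-\eta_{2l-1,j}$ so that $\sum_{t,j}\eta_{tj}S_{tj}=U$. For each $j$, the tuple $(\eta_{tj}e_j/2)_t$ is an image of $W^*/2$ under a symmetry. The average $\bar W$ of these $d$ tuples therefore satisfies $\Omega(\bar W)\le\Omega(\hat W)$. It predicts $0$ at $a_0e_0$ and $\vartheta\eta_{tj}$ at $a_1e_j$.

**Step 3. First-order optimality.** On the segment from $\hat W$ to $\bar W$, the penalty is at most $\Omega(\hat W)$. So the derivative of the empirical loss at $\hat W$ in this direction is non-negative, that is,
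$$\sum_{t,i}\big(Y_t^i-\langle\hat w_t,X_t^i\rangle\big)\langle\bar w_t-\hat w_t,X_t^i\rangle\le0 .$$
Each sample at $a_0e_0$ contributes at least $-a_0^2/4$. These samples together contribute at least $-dT/32$.

Put $f_{tj}=\langle\hat w_t,a_1e_j\rangle$, so that $\sum_{t,j}f_{tj}^2\le2dT\mathcal E$. The remaining samples contribute
$$\sum_{t,j}(S_{tj}-N_{tj}f_{tj})(\vartheta\eta_{tj}-f_{tj})\ge\vartheta U-V\sqrt{2dT\mathcal E}.$$
By (14), $8\sqrt{nT}\sqrt{2dT\mathcal E}\ge dT/32$. Thus $\mathcal E\ge2^{-17}d/n$. ∎
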